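# A Dichotomy for Established Separation Logic Over Presburger Extensions of Order and Successor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenim and Peltier proved that entailment for progressing, connected and established inductive rules is undecidable when the rules can test the order or the successor relation on locations. Their reduction puts every theory atom in the consequent. We ask how much arithmetic can be allowed in the antecedent. We answer this for all finite sets of Presburger-definable relations on $\mathbb N$ that contain equality, order and successor and are closed under complement. Suppose that every relation is a Boolean combination of atoms $x\le y$, $y=x+1$, $x\equiv r \pmod m$ and $x=c$. Then satisfiability is EXPTIME-complete. Entailment is 2-EXPTIME-complete, provided each arithmetic atom used by the consequent mentions only free variables and the cell allocated by its rule. In every other case satisfiability is undecidable, already for singly linked lists.

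## 1 Introduction

Inductive rules are the usual way of describing linked data structures in Separation Logic [15]. When locations are natural numbers, the rules can also describe how a structure is laid out in memory. For instance, let $S(x,y)$ stand for $y=x+1$. The following rules define contiguous list segments, and segments sorted by address, such as the free list of an allocator.

$$\mathtt{arr}(x,y)\Leftarrow x\mapsto(y)*S(x,y)\qquad \mathtt{arr}(x,y)\Leftarrow\exists z.\ x\mapsto(z)*S(x,z)*\mathtt{arr}(z,y)$$

$$\mathtt{inc}(x,y)\Leftarrow x\mapsto(y)*x\le y\qquad \mathtt{inc}(x,y)\Leftarrow\exists z.\ x\mapsto(z)*x\le z*\mathtt{inc}(z,y)$$

Here $\mathtt{arr}(x,y)*\mathtt{inc}(y,z)$ entails $\mathtt{inc}(x,z)$. The formula $\mathtt{arr}(x,y)*u\mapsto(v)*x\le u*u<y$ is unsatisfiable, since $u$ would be allocated twice.

Without arithmetic, satisfiability is EXPTIME-complete [1]. Entailment is decidable for *progressing*, *connected* and *established* rules [8], and is then 2-EXPTIME-complete [14, 3]. Echenim and Peltier [6] showed that equality can be eliminated from such entailments, but that order or successor, each with its complement, makes them undecidable. Their antecedent contains no theory atom, and their consequent compares distant cells. The result therefore does not cover satisfiability, or entailments stating that a structure with a constrained layout has a given shape. How much arithmetic on locations can these problems bear?

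One might expect that even the successor is too much, because parameters and successor atoms look like the counters of a Minsky machine. Indeed, satisfiability is undecidable for general inductive definitions with Presburger arithmetic [16]. The decidable cases that we know of restrict the way arithmetic enters the recursion [16, 11, 18], or treat pointer arithmetic with no inductive predicates or with built-in arrays and lists [2, 10]. The calculus of [5] handles theories, and is shown to terminate when the theory is empty or the rules of the antecedent terminate.

However, established rules allocate every location that they introduce, and no location is allocated twice. A counter thus cannot return to a value that it has dropped. Moreover, a chain of successors fills the interval that it crosses, so no second chain can run alongside it. With $y=x+2$, in contrast, two chains can interleave, and the distance between their ends is a counter.

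In this paper we locate the exact boundary, for finite Presburger-definable theories that contain equality, order and successor and are closed under complement. Call a relation *tame* if it is a Boolean combination of order and successor atoms between variables, unary congruences, and equations between a variable and a constant. We prove two results. First, any relation that is not tame makes satisfiability undecidable (Theorem 4). Second, tame relations can be eliminated from every entailment whose consequent is *guarded*, that is, tests only free variables and one cell at a time (Theorem 12). The antecedent may use arbitrary progressing, connected and established rules. Together these results give a dichotomy, with tight complexity bounds and a decidable criterion (Theorem 14).

## 2 Preliminaries

We follow the setting of [6], with $\mathbb N$ as the set of locations.

**Theories.** A *theory* $\mathcal T$ is a finite set of Presburger-definable relations on $\mathbb N$ that contains equality $\approx$, the order $\le$ and the successor relation $S$, and is closed under complement. It is fixed, and not part of the input. We write $x<y$ for the complement of $y\le x$.

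**Definition 1.** A relation is *tame* if it is defined by a Boolean combination of atoms $x\le y$, $S(x,y)$, $x\equiv r\pmod m$ and $x=c$, where $x,y$ are variables and $r,m,c$ are constants. A theory is tame if all its relations are.

We use three classical facts. Presburger arithmetic is decidable. Every Presburger formula is effectively equivalent to a Boolean combination of linear inequalities and linear congruences, with integer coefficients and a single modulus. Presburger sets are semilinear [7]. In particular, if a coordinate is unbounded on a Presburger set, then the set contains a *ray* $\{\mathbf a+t\mathbf v\mid t\in\mathbb N\}$ along which that coordinate grows.

**Syntax.** Formulas are built with $*$, $\vee$ and $\exists$ from $\mathtt{emp}$, *points-to atoms* $x\mapsto(y_1,\dots,y_\kappa)$, *predicate atoms* $p(x_1,\dots,x_n)$ and *$\mathcal T$-atoms* $R(x_1,\dots,x_k)$ with $R\in\mathcal T$. All arguments are variables, and $\kappa$ is part of the input. A $\mathcal T$-atom is *arithmetic* if it is neither an equation nor a disequation.

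**Inductive Rules.** Predicates are defined by finitely many rules
$$p(x_1,\dots,x_n)\Leftarrow\exists\mathbf z.\ x_1\mapsto(y_1,\dots,y_\kappa)*\psi,$$
where the $x_i$ are distinct and $\psi$ is a separating conjunction of $\mathcal T$-atoms and predicate atoms (*progress*). The first argument of each predicate atom of $\psi$ is one of the $y_i$ (*connectivity*). We let a tuple $\mathbf g$ of *global* variables, containing the free variables of the problem, occur in rules. This abbreviates passing $\mathbf g$ unchanged to all predicates. Every other variable of a rule is one of the $x_i$ or belongs to $\mathbf z$.

**Semantics.** A *structure* consists of a store $\mathfrak s$, mapping variables to $\mathbb N$, and a heap $\mathfrak h$, a finite partial map from $\mathbb N$ to $\mathbb N^\kappa$. A points-to atom holds if $\mathfrak h$ is exactly the cell that it describes. The formula $\mathtt{emp}$ holds if $\mathfrak h$ is empty, and a $\mathcal T$-atom holds if moreover it is true under $\mathfrak s$. The formula $\phi_1*\phi_2$ holds if $\mathfrak h$ splits into two heaps with disjoint domains that satisfy $\phi_1$ and $\phi_2$. A predicate atom holds if the instantiated body of one of its rules does. The connectives $\vee$ and $\exists$ are standard.

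**Establishment.** A set of rules is *established* if, in every predicate-free unfolding of a predicate atom, every existential variable is connected by a possibly empty chain of equations to the left-hand side of a points-to atom. All sets of rules below are progressing, connected and established.

**Sequents.** A sequent $\phi\vdash\psi$, given together with its rules, is *valid* if every model of the antecedent $\phi$ satisfies the consequent $\psi$. The convention of [6], where stores are injective, is recovered by adding disequations to $\phi$. The *width* of a sequent is the largest size of $\phi$, $\psi$ or a rule.

**Definition 2.** A rule is *guarded* if each variable of its arithmetic atoms is global or occurs in its points-to atom. A sequent $\phi\vdash\psi$ is *guarded* if all rules on which $\psi$ depends are guarded, and the arithmetic atoms of $\psi$ itself contain only free variables.

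The rules for $\mathtt{arr}$ and $\mathtt{inc}$ are guarded. We rely on the following result.

**Theorem 3** ([3]; [4, Theorem 5 of the arXiv version]). *For sequents with a quantifier-free antecedent and with no arithmetic atom in the formulas or rules, validity is 2-EXPTIME-hard. It is decidable in time $2^{2^{O(w^8\log n)}}$, where $w$ is the width and $n$ the size of the sequent.*

## 3 Undecidability Beyond Tame Relations

**Theorem 4.** *If the theory $\mathcal T$ is not tame, then it is undecidable whether a predicate atom is satisfiable. This holds even if $\kappa=1$ and every rule body contains at most one predicate atom.*

For instance, the theorem applies if $\mathcal T$ contains $y=x+2$, $y=2x$ or $z=x+y$. It also applies to the relation "$y=x+2$ and $x\equiv0\pmod4$", whose chains cannot interleave. In that case the proof counts the locations that a chain skips.

We reduce from the halting problem for Minsky machines [13]. Such a machine $\mathcal M$ has two counters, initially zero. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. We assume that $\mathcal M$ empties its counters before halting.

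It is convenient to describe rules by programs. A *program* has finitely many control states and finitely many registers, which hold natural numbers and are written before being read. It chooses nondeterministically among transitions of three kinds:

- a copy $r:=r'$;
- a test, which is a Boolean combination of $\mathcal T$-atoms over the registers;
- $r:=\mathtt{new}$, which *draws* an arbitrary number not drawn earlier in the run.

The last instruction is the global freshness of fresh-register automata [17].

**Lemma 5.** *From a program one can compute rules of the form stated in Theorem 4, and an atom that is satisfiable iff the program has a halting run.*

*Proof.* Since $\mathcal T$ is closed under complement, we may assume that tests are conjunctions of $\mathcal T$-atoms. Let $\mathbf r$ list the registers. A transition from $q$ to $q'$ yields the rule
$$p_q(x,\mathbf r)\Leftarrow\exists y.\ x\mapsto(y)*\chi*p_{q'}(y,\mathbf r').$$
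Here $\chi$ is the test, if any, and $\mathbf r'$ is the updated list of registers, with $y$ as the result of $\mathtt{new}$. The halting state $q$ yields $p_q(x,\mathbf r)\Leftarrow x\mapsto(x)$. Each $y$ is allocated by the next rule, so the rules are established.

Let $q_0$ be the initial state. In a model of $p_{q_0}(x,\dots,x)$ the values of $y$ are pairwise distinct, so the model describes a halting run. Conversely, a halting run gives a model once we pick distinct unused locations for $x$ and for the steps that draw nothing. ∎

A *window* of width $W$ is a list of $W$ registers holding consecutive numbers $z,\dots,z+W-1$. The number $z+o$ is at *offset* $o$. A program *opens* a window by $W$ draws and successor tests. It *advances* the window by drawing the next number, testing it with $S$, and shifting the registers.

Now let $R\subseteq\mathbb N^k$ be defined by a Boolean combination of linear inequalities and congruences modulo $m$. We use the same formula to evaluate $R$ on $\mathbb Z^k$. Given $\mathbf a\in\mathbb N^k$ and a number $\theta\in\mathbb N$ that is not a component of $\mathbf a$, let $\mathbf a^\theta$ result from adding $m$ to all components greater than $\theta$. The pair $(\mathbf a,\theta)$ is *critical* if exactly one of $\mathbf a$ and $\mathbf a^\theta$ belongs to $R$. Its *gap* is the largest interval of $\mathbb N$ that contains $\theta$ and no component of $\mathbf a$. The gap of a critical pair is finite, and its *length* is its cardinality. Critical pairs and their gap lengths are Presburger-definable.

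**Lemma 6.** *If $\theta$ is bounded over all critical pairs, then $R$ is tame.*

*Proof.* Let $N\ge1$ exceed the bound. Suppose that $\mathbf a$ and $\mathbf b$ satisfy the same atoms $x\le y$, $S(x,y)$, $x\equiv r\pmod m$ and $x=c$ with $c\le N$. List in increasing order the set formed by $0,\dots,N-1$ and the components of $\mathbf a$, and do the same for $\mathbf b$. Corresponding components have the same rank. Corresponding differences between neighbours are either both 1, or both at least 2 and congruent modulo $m$.

In the latter case there is an unused $\theta\ge N$ between the two neighbours. Hence their difference can be increased by $m$ without changing membership in $R$. Such steps turn $\mathbf a$ and $\mathbf b$ into the same vector. Thus membership in $R$ depends only on the finitely many atoms above. ∎

*Proof of Theorem 4.* Let $R\in\mathcal T$ be a relation that is not tame. By Lemma 6, $\theta$ is unbounded. We distinguish two cases, according to whether the gap lengths are bounded, and first fix notation common to both.

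In each case we choose a ray $(\mathbf a+t\mathbf v,\ \theta+t\pi)$ of critical pairs. After dropping an initial part, the relative order of the $k+1$ coordinates is the same at all its points. We may also replace $(\mathbf v,\pi)$ by any positive multiple. Let $U=\{l\mid a_l>\theta\}$, and let $\mathbf u$ have components $m$ on $U$ and $0$ elsewhere. A vector $\mathbf b$ *flips* if exactly one of $\mathbf b$ and $\mathbf b+\mathbf u$ is in $R$. Thus $\mathbf a+t\mathbf v$ flips for all $t\in\mathbb N$.

The nonzero components of $\mathbf v$ are called *periods*, and an index $l$ is *static* if $v_l=0$. In both cases static indices will lie outside $U$. Our programs start by drawing one number for each distinct value $a_l$ with $l$ static. They use it as the $l$-th component of every vector that they handle.

When $\mathcal M$ halts we construct an *intended run*, in which these numbers are the $a_l$ themselves. To place its other draws, fix $Q$ greater than all periods and put $T_e=Q^eT$ for $e=1,\dots,4$. The numbers $Q^ev$, for $v$ a period, are pairwise distinct. Hence:

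> (†) For any $C$ and all large enough $T$, the intervals $[T_ev-C,\ T_ev+C]$ are pairwise disjoint and contain no $a_l$ with $l$ static.

**Case 1: the gap lengths are unbounded.** Choose a ray along which the gap length grows, with all components of $\mathbf v$ divisible by $m$. For $l\in U$ and $l'\notin U$ we then have $v_l\ge m$ and $v_l>v_{l'}$. Consequently $\mathbf v-\mathbf u\ge\mathbf 0$, and $u_l$ depends only on $v_l$.

Let $\Lambda$ be the set of inequalities $\boldsymbol\alpha\cdot\mathbf x\le\gamma$ in the definition of $R$, and let $L=\sum_\Lambda|\boldsymbol\alpha\cdot\mathbf u|$. Our zero test is
$$Z(\mathbf b)\iff \mathbf b+j\mathbf v\text{ flips for all }j=0,\dots,L.$$
For a vector $\mathbf b$, write $Z_{\mathbf b}(t,d)$ for $Z(\mathbf b+t\mathbf v+d\mathbf u)$. Call $t$ *exceptional* for $\mathbf b$ if $Z_{\mathbf b}(t,d)$ and $Z_{\mathbf b}(t+1,d)$ differ for some $d\in\mathbb Z$.

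*Claim A. For every $\mathbf b$, at most $|\Lambda|$ values of $d$ satisfy $Z_{\mathbf b}(t,d)$ for some $t$, and at most $K=2(L+1)|\Lambda|^2$ values of $t$ are exceptional.*

The congruences are constant on $\mathbf b+\mathbb Z\mathbf v+\mathbb Z\mathbf u$. A flip at a point $\mathbf x$ of this set therefore requires an inequality with different truth values at $\mathbf x$ and $\mathbf x+\mathbf u$. This confines $\boldsymbol\alpha\cdot\mathbf x$ to a fixed set of $|\boldsymbol\alpha\cdot\mathbf u|$ integers. So the inequalities with $\boldsymbol\alpha\cdot\mathbf v\ne0$ account for at most $L$ of the $L+1$ flips required by $Z$.

If $Z_{\mathbf b}(t,d)$ holds, some inequality with $\boldsymbol\alpha\cdot\mathbf v=0$ must thus change its value between $\mathbf b+d\mathbf u$ and $\mathbf b+(d+1)\mathbf u$. Each inequality does so for at most one $d$, which proves the first assertion. For each such $d$, the condition $Z_{\mathbf b}(t,d)$ is a Boolean combination of at most $2(L+1)|\Lambda|$ inequalities in $t$. Each of them changes its value at most once, which proves the second assertion.

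*Claim B. There is a vector $\mathbf a'=\mathbf a+d_0\mathbf u$, with $d_0\ge0$, such that for every $n$, all large enough $t$ and all $d\in\{0,\dots,n\}$, the test $Z_{\mathbf a'}(t,d)$ holds iff $d=0$.*

For fixed $d$, whether $\mathbf a+t\mathbf v+d\mathbf u$ flips is eventually independent of $t$. It eventually flips for $d=0$, and by Claim A it does so for only finitely many $d$. Take for $d_0$ the largest of these.

The program represents each counter by a vector $\mathbf b$. It opens one window per period for each counter, and reads $b_l$ at offset $a'_l$ of the window for $v_l$. The windows are wider than every $a'_l+Lv_l+m$, so $Z(\mathbf b)$ is a test on registers. The program can add $\mathbf u$ or $\mathbf v-\mathbf u$ to $\mathbf b$ by advancing the windows.

A *round* first requires $Z$ for both counters, and then simulates $\mathcal M$ from its initial state until it halts:

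- An increment adds $\mathbf u$, and then requires $\neg Z$.
- A branching instruction takes the zero branch if $Z$ holds. Otherwise it adds $\mathbf v-\mathbf u$ and takes the other branch.

The program performs $2K+1$ rounds and halts. We repeat the simulation because the program has not checked that its windows lie on the intended ray.

Suppose that $\mathcal M$ halts. In the intended run, counter $e\in\{1,2\}$ starts at $\mathbf a'+T_e\mathbf v$, with $T$ large. By Claim B, the test $Z$ holds exactly when the counter is zero. Each window stays within a distance of its starting point $T_ev$ that does not depend on $T$. By (†) all draws are distinct, so the program halts.

Conversely, consider any halting run. A counter with initial vector $\mathbf b$ has current vector $\mathbf b+t\mathbf v+d\mathbf u$, where $t$ counts its decrements and $d$ is the number of increments minus the number of decrements. As $t$ never decreases, Claim A gives a round in which neither counter passes from an exceptional $t$ to $t+1$. During this round, the outcome of $Z$ for each counter depends only on $d$.

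Let $d_1$ be the value of $d$ at the start of the round. The test $Z$ holds at $d_1$, so $d$ never drops below $d_1$. Every larger value that occurs is first reached by an increment, so $Z$ fails there. Hence the round is a correct halting computation of $\mathcal M$, with counter values $d-d_1$.

**Case 2: the gap lengths are bounded.** Let $\lambda\ge1$ be the largest length that occurs with arbitrarily large $\theta$. There is then a number $N$ such that all critical pairs with $\theta\ge N$ have gap length at most $\lambda$.

Choose a ray with gap length $\lambda$ and $\pi>0$. Its gaps are delimited by two components, say with indices $i$ and $j$. Then $a_j=a_i+\lambda+1$ and $v_i=v_j=\pi$, and $v_l\ge\pi$ for $l\in U$. We assume that all periods exceed $A=m+\max_la_l$.

A *gauge* consists of two registers $x,y$ and three operations. Initially both registers hold the last number $x_0$ of a new window of width $N+1$, so that $x_0\ge N$.

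*Produce.* Open a left window of width $a_i+1$, and test that it starts at $x+1$. Open a right window of width $\pi-a_j$, and a window of width $A+1$ for each period other than $\pi$. Read the non-static components of a vector $\mathbf b$ as follows:

- if $v_l=\pi$ and $l\notin U$, at offset $a_l$ of the left window;
- if $v_l=\pi$ and $l\in U$, at offset $a_l-a_j$ of the right window;
- otherwise, at offset $a_l$ of the window for $v_l$.

Thus $b_i$ ends the left window and $b_j$ begins the right one. The components of $\mathbf b+\mathbf u$ are also in registers. Test that $\mathbf b$ flips, that $b_l\le b_i$ for $l\notin U$, that $b_j\le b_l$ for $l\in U$, and that $b_i<b_j$ and $\neg S(b_i,b_j)$. Finally set $x$ to the last number of the right window.

*Consume.* Repeat $\lambda$ times: draw a number, test that it exceeds $y$, and store it in $y$.

*Check.* Test that $y\le x$.

In any run, a check succeeds only if there have been at most as many consumptions as productions. Indeed, in a successful production the pair $(\mathbf b,b_i+1)$ is critical and $b_i+1\ge N$. So at most $\lambda$ numbers separate the left window from the right one. After $n$ productions, all but at most $\lambda n$ numbers of the interval $(x_0,x]$ have therefore been drawn by productions. After $n'$ consumptions, $\lambda n'$ other numbers have been drawn in $(x_0,y]$. Hence $y\le x$ implies $n'\le n$.

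In the intended run the converse also holds. Gauge $e$ starts with $x_0=T_e\pi-1$. Its $r$-th production, with $t=T_e+r-1$, opens its windows at $t\pi$, at $t\pi+a_j$, and at $tv$ for the other periods $v$. Then $\mathbf b=\mathbf a+t\mathbf v$ passes the tests, and $x$ becomes $(t+1)\pi-1$. The $r$-th consumption draws the $\lambda$ numbers strictly between $t\pi+a_i$ and $t\pi+a_j$, whether or not the $r$-th production has taken place. A check then succeeds whenever $n'\le n$. The draws of one gauge are distinct, and (†) separates four gauges for any given number of operations.

The program uses two gauges for each counter. An increment produces on the first gauge and consumes on the second. At a branching instruction the program guesses the branch:

- For the zero branch it checks the second gauge. This certifies that the increments do not outnumber the decrements.
- For the other branch it consumes on the first gauge, produces on the second, and checks the first. This certifies that the decrements, including the present one, do not outnumber the increments.

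Wrong guesses are blocked in every run, and right guesses succeed in the intended run. So the program has a halting run iff $\mathcal M$ halts.

In both cases all constants depend only on $R$, and Lemma 5 completes the reduction. ∎

One might hope to allow stronger arithmetic at least on the free variables. A single linear equation defeats this.

**Proposition 7.** *It is undecidable whether a formula $p(\mathbf x)*(y-x=w-z)$ is satisfiable, even if the rules use only $\approx$, $\le$, $S$ and their complements.*

*Proof.* Represent each counter by registers $a,b$, initially drawn so that $S(a,b)$ holds. To *move* a register, draw a larger number that is not its successor, and store it there. An increment moves $a$, a decrement moves $b$, and the zero test is $S(a,b)$. For every number drawn for these four registers, the program also draws one number of a separate successor chain.

At the end the program tests $S(a,b)$ for both counters. Hence the draws of each counter lie in its *region*, the interval from the initial $a$ to the final $b$. The program also tests that the second region starts just after the first. Finally it tests that the global variables $x,y$ are the ends of the union of the regions, and that $z,w$ are the ends of the separate chain. We translate it as in Lemma 5.

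The equation $y-x=w-z$ now forces the draws of each counter to fill its region. No register takes two consecutive numbers, so $a$ and $b$ take alternate ones. Every move therefore adds exactly 2, and all zero tests are correct. Conversely, a halting computation yields a run in which every move adds 2 and the equation holds. ∎

## 4 Eliminating Tame Relations

In this section $\mathcal T$ is tame. Each rule will guess the arithmetic relations between its variables, and we show that a small amount of bookkeeping ensures that the guesses can be realized simultaneously. Gluing local order constraints along a tree is a standard technique (see, e.g., [12]), as is storing summaries in predicate symbols [1, 9]. The additional difficulty here is that successor chains built in different parts of an unfolding must not collide.

Let $m$ be a common multiple of the moduli in the tame definitions of the relations of $\mathcal T$, and let $N\ge2$ exceed their constants $c$. We add new global variables $c_0,\dots,c_{N-1}$. A valuation is *standard* if it maps each $c_i$ to $i$. The *basic atoms* are $x\le y$, $S(x,y)$ and $x\equiv r\pmod m$ with $0\le r<m$.

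A *type* over a finite set of variables containing the $c_i$ is the set of basic atoms true under some standard valuation of this set. It determines the truth value of every $\mathcal T$-atom over the set. Every type arises from a valuation whose neighbouring values differ by at most $m+1$, so types can be enumerated in exponential time.

Let $\phi$ be a separating conjunction of predicate atoms and $\mathcal T$-atoms over $\mathbf g$. We treat it as the body of a *root rule*, which has no parameter and allocates nothing.

**Definition 8.** A *typed derivation* of $\phi$ is a finite tree. Each node $t$ carries a rule $\rho_t$, and a valuation $s_t$ and a type $\tau_t$ over $\mathbf g$ and the variables of $\rho_t$, subject to the following conditions.

1. The root carries the root rule, and the children of $t$ correspond to the predicate atoms of $\rho_t$. The child $t'$ for $p(\mathbf z)$ carries a rule with head $p(\mathbf x)$. The valuation and type of $(\mathbf x,\mathbf g)$ at $t'$ are those of $(\mathbf z,\mathbf g)$ at $t$.
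2. The type $\tau_t$ makes the $\mathcal T$-atoms of $\rho_t$ true, and it makes $x\approx y$ true iff $s_t(x)=s_t(y)$.
3. The locations $s_t(x_1)$ allocated by the non-root nodes are pairwise distinct.

The derivation is *exact* if every $s_t$ is standard and has type $\tau_t$. A *realization* is a permutation $f$ of $\mathbb N$ such that replacing each $s_t$ by $f\circ s_t$ makes the derivation exact.

The models of $\phi$ with a standard store are precisely those obtained by collecting the cells of an exact derivation.

Fix a typed derivation. The *bag* $B_t$ is the image of $s_t$. The *interface* $J_t\subseteq B_t$ of a non-root node is the set of values of its parameters and of $\mathbf g$.

**Lemma 9.** *If a location belongs to two bags, then it belongs to $J_{t'}$ for every edge $(t,t')$, from parent to child, on the path between them.*

*Proof.* For a location $\ell$, consider the graph on the nodes whose bags contain $\ell$, with the tree edges $(t,t')$ such that $\ell\in J_{t'}$. We must show that this graph is connected. This is clear if $\ell$ is the value of a global variable.

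Otherwise let $t$ be the top node of a component. Then $t$ is not the root and $\ell\notin J_t$, so $\ell$ is the value of an existential variable of $\rho_t$. The subtree at $t$ describes a predicate-free unfolding, whose equations hold by Condition 2. By establishment, these equations connect the variable to an allocated one. Each equation lies in one node, and variables pass between nodes only through interfaces. Hence the component contains a node that allocates $\ell$. By Condition 3 there is only one such node, and so only one component. ∎

By Condition 2, the type $\tau_t$ equips $B_t$ with a linear order $<_t$, a relation $S_t$ and residues modulo $m$. These may differ from the numerical ones. By Lemma 9 and Condition 1, any two bags agree on their common elements. A *link* is a pair in some $S_t$. A *block* is a connected component of the undirected graph that the links form on $\bigcup_tB_t$.

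**Lemma 10.** *A typed derivation has a realization iff the following hold:*

- *(R1) Every location has at most one outgoing link and at most one incoming link.*
- *(R2) Every block meets every bag $B_t$ in a possibly empty interval of $<_t$.*

*Proof.* A realization is injective and maps links to pairs of consecutive numbers, which gives (R1). It maps each block onto an interval of $\mathbb N$. No location outside the block is mapped into this interval, which gives (R2).

For the converse we use the following observation. Suppose that the nodes of a finite tree carry finite linearly ordered sets, that each element occurs in a connected set of nodes, and that adjacent nodes order their common elements alike. Then the orders have a common linear extension. Indeed, add the nodes one at a time, starting from the root. Each new set meets the earlier ones only within the set of its parent, and two linear orders that agree on their intersection have a common linear extension.

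Apply this first to the bags. All links go upwards in the resulting order. By (R1), each block is therefore a directed path, and its elements appear along the path in an order compatible with every $<_t$.

Apply the observation next to the sets of blocks that meet each bag. By (R2), the order $<_t$ induces a linear order on the blocks meeting $B_t$. The nodes whose bags meet a given block form a connected set, by Lemma 9 and because every link lies in a bag.

It remains to compare a node $t$ with a child $t'$. Suppose that a block meets both $B_t$ and $B_{t'}$. Following its links from one bag to the other, we find an element that occurs both inside and outside the subtree at $t'$. This element is in $J_{t'}$. Thus all common blocks meet $J_{t'}$, and the two nodes order them alike. We obtain a linear order on all blocks.

The value of $c_0$ is the least element of every bag, so it is the first element of the first block. Map the blocks, in order, onto intervals of $\mathbb N$. Start the first at 0, start each of the others at a number with the residue prescribed for its first element, and leave at least one unused number between any two. Extend this injection to a permutation $f$.

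The map $f$ respects all orders $<_t$ and sends links to consecutive numbers. Hence it respects residues and sends the value of $c_i$ to $i$. Finally, let $u,v\in B_t$ with $f(v)=f(u)+1$. Then $(u,v)$ is a link, and it belongs to $S_t$ because bags agree on common elements. So $f$ is a realization. ∎

We now check (R1) and (R2) locally. An *annotation* attaches to every non-root node $t$ two equivalence relations $D_t,G_t$ on $J_t$ and two subsets $O_t,I_t$ of $J_t$. For a node $t$ with children $t_1,\dots,t_n$, let $E_t$ be the least equivalence on $B_t$ containing $S_t$ and all $D_{t_i}$. Let $F_t$ be the least equivalence containing $E_t$ and $G_t$, with $F_t=E_t$ at the root.

The annotation is *correct* if the following conditions hold at every node, where the clauses defining $D_t$, $O_t$ and $I_t$ are omitted at the root.

- (a) $D_t$ is the restriction of $E_t$ to $J_t$, and $G_{t_i}$ is the restriction of $F_t$ to $J_{t_i}$.
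- (b) The classes of $F_t$ are intervals of $<_t$.
- (c) $O_t$ consists of the $u\in J_t$ that lie in some $O_{t_i}$ or satisfy $S_t(u,v)$ for some $v\notin J_t$.
- (d) The sets $\{u\mid\exists v.\,S_t(u,v)\},O_{t_1},\dots,O_{t_n}$ are pairwise disjoint.
- (e) Conditions (c) and (d) also hold with $I$ in place of $O$ and with $S_t$ reversed.

**Lemma 11.** *A typed derivation has a realization iff it has a correct annotation.*

*Proof.* Condition (a) determines the $D_t$ from the leaves upwards, and then the $G_t$ from the root downwards. To identify them, cut a path of links between elements of $B_t$ at each visit to $B_t$. By Lemma 9, each piece is a link of $S_t$, or stays in the subtree of a child $t_i$ and has its ends in $J_{t_i}$, or stays outside the subtree at $t$ and has its ends in $J_t$.

By upward induction, $E_t$ therefore relates the elements of $B_t$ that are connected by links of the subtree at $t$. By downward induction, $F_t$ relates those that are in the same block. So (b) is equivalent to (R2).

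Similarly, (c) determines $O_t$. It is the set of $u\in J_t$ having a link $(u,v)$ in the subtree at $t$ with $v\notin J_t$. By Lemma 9, such a $v$ occurs only in that subtree. A violation of (d) thus gives two links from one location to different locations.

Conversely, let $(u,v)$ and $(u,v')$ be links with $v\ne v'$. The nodes whose bags contain $u$ and $v$ form a connected set, with a top node $r$. Define $r'$ likewise for $v'$. We have $r\ne r'$, since $S_r$ is a partial function. Let $t$ be the lowest common ancestor of $r$ and $r'$. If $t=r$, then $S_t(u,v)$ holds. Otherwise, for the child $t_i$ of $t$ towards $r$, we have $u\in J_{t_i}$ and $v\notin J_{t_i}$, so $u\in O_{t_i}$. The same argument for $r'$ places $u$ in a second set of the list in (d).

Incoming links are symmetric. Hence the disjointness conditions are equivalent to (R1), and Lemma 10 applies. ∎

**Theorem 12.** *Let $\mathcal T$ be tame. From a guarded sequent one can compute, in exponential time, a set of sequents that are all valid iff the given sequent is valid. They have polynomial width, quantifier-free antecedents, and no arithmetic atom in their formulas or rules. Their rules are progressing, connected and established.*

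*Proof.* We proceed in four steps.

**Step 1.** Write the antecedent as a disjunction of existentially quantified separating conjunctions, and treat each disjunct separately. Turn its bound variables into new global variables. Replace each points-to atom of the antecedent and of the consequent by a predicate atom defined by a single rule. Give the two sides disjoint copies of the predicates. We obtain guarded sequents $\phi\vdash\psi$ with $\phi$ as in Definition 8. Since the $c_i$ do not occur in them, it suffices to consider standard stores.

**Step 2.** For a points-to atom $x\mapsto(\mathbf y)$ and a type $\tau$, the *code* is the tuple that lists the truth values in $\tau$ of all basic atoms over the positions of $(x,\mathbf y,\mathbf g)$, in a fixed order. It uses $c_0$ for false and $c_1$ for true.

For each predicate $p$ of the antecedent, create predicates $p^\sigma$. The index $\sigma$ consists of a type over the parameters of $p$ and $\mathbf g$, together with two equivalences and two subsets on the quotient of these variables by the equality of that type. It has polynomial size.

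For each rule $\rho$ of the antecedent, consider every type $\tau$ over its variables and $\mathbf g$ that makes its $\mathcal T$-atoms true. Consider also every choice of indices for its head and its predicate atoms that agrees with $\tau$ and satisfies (a)–(e). These conditions are evaluated on the quotient of the variables by the equality of $\tau$. For each choice, output the rule $\rho$ with three changes:

- its predicate symbols receive the chosen indices;
- its $\mathcal T$-atoms are replaced by all equations and disequations true in $\tau$;
- the code is appended to its points-to atom.

The root rule is treated in the same way, and yields formulas $\phi'$, each with a type $\tau$ over $\mathbf g$. By construction, the models of these formulas are exactly the structures collected from correctly annotated typed derivations of $\phi$, with each cell extended by the code given by its node.

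**Step 3.** For each rule of the consequent, consider every type over $\mathbf g$ and the variables of its points-to atom that makes its arithmetic atoms true. This is meaningful because the rule is guarded. For each such type, output the rule with these atoms deleted and the code appended.

For a type $\tau$ over $\mathbf g$, obtain $\psi_\tau$ from $\psi$ by replacing each arithmetic atom with $c_0\approx c_0$ or $c_0\not\approx c_0$, according to its value in $\tau$. The algorithm returns all sequents $\phi'\vdash\psi_\tau$, where $\tau$ is the type of $\phi'$.

Equations are retained and fields are only appended, so the three conditions on rules are preserved. There are exponentially many rules and sequents, each of polynomial width, and they can be enumerated in exponential time.

**Step 4.** For a structure $(\mathfrak s,\mathfrak h)$ with a standard store, let $\hat{\mathfrak h}$ extend each cell by the code of its actual type. A rule of Step 3 matches a cell of $\hat{\mathfrak h}$ only if it carries that code. Induction on unfoldings therefore gives
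$$(\mathfrak s,\mathfrak h)\models\psi\iff(\mathfrak s,\hat{\mathfrak h})\models\psi_\tau,\tag{1}$$
where $\tau$ is the type of $\mathfrak s$ over $\mathbf g$.

Let $(\mathfrak s,\mathfrak h)$ be a countermodel of $\phi\vdash\psi$ with a standard store. It comes from an exact derivation, which has a correct annotation by Lemma 11. So $(\mathfrak s,\hat{\mathfrak h})$ satisfies some $\phi'$ of type $\tau$, and by (1) it falsifies $\psi_\tau$.

Conversely, a countermodel of some $\phi'\vdash\psi_\tau$ comes from a correctly annotated typed derivation. By Lemma 11 this derivation has a realization $f$. Formulas and rules without arithmetic atoms are invariant under permutations of $\mathbb N$, so the image of the countermodel under $f$ is again a countermodel. As the derivation is now exact, this image has the form $(\mathfrak s,\hat{\mathfrak h})$, where $\mathfrak s$ is standard and has type $\tau$, and $(\mathfrak s,\mathfrak h)\models\phi$. By (1), $(\mathfrak s,\mathfrak h)$ falsifies $\psi$. ∎

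**Example 13.** Consider the formula $\mathtt{arr}(x,y)*q(v,x,y)$, with the rules
$$q(v,x,y)\Leftarrow\exists u.\ v\mapsto(u)*r(u)*x<u*u<y,\qquad r(u)\Leftarrow u\mapsto(u).$$
It is unsatisfiable. It nevertheless has typed derivations, because $u$ shares no bag with the inner cells of the array. If $u$ is given no link, then (R2) fails, since $x$ and $y$ are in the same block. Linking $x$ to $u$ repairs (R2) but violates (R1). Thus both conditions are needed.

We can now state the classification.

**Theorem 14.** *Let $\mathcal T$ be a finite set of Presburger-definable relations on $\mathbb N$ that contains $\approx$, $\le$ and $S$ and is closed under complement. Consider progressing, connected and established rules over $\mathcal T$.*

1. *If $\mathcal T$ is tame, then satisfiability is EXPTIME-complete and validity of guarded sequents is 2-EXPTIME-complete.*
2. *Otherwise both problems are undecidable.*

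*Given Presburger definitions of the relations, one can decide which case holds.*

*Proof.* A formula is unsatisfiable iff it entails $x\not\approx x$. So Item 2 follows from Theorem 4. The statement on guarded sequents in Item 1 follows from Theorems 12 and 3.

For the upper bound on satisfiability, Theorem 12 reduces the problem to the formulas $\phi'$ of Step 2. Take a finite tree of the new rules, and assign values from the root downwards, giving a new number to each new equality class of variables. This satisfies all equations and disequations. It yields a model unless some location is allocated twice. In that case the two allocations are connected by equations, so the tree has no model at all.

To exclude double allocation, add to each index the set of interface locations allocated in the subtree. Require the sets of the children and the location allocated by the node to be pairwise disjoint, and pass the interface part of their union upwards. Satisfiability becomes nonemptiness of a tree grammar of exponential size, which is in EXPTIME.

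For hardness, take an alternating Turing machine with polynomial space, binary tape symbols and binary branching. Use global variables $z_0,z_1$ for the symbols. An atom $q_i(x,\mathbf b)$ represents the configuration with state $q$, head position $i$ and tape $\mathbf b$. For each symbol $a$, add the rules
$$q_i(x,\mathbf b)\Leftarrow\exists y,y'.\ x\mapsto(y,y')*b_i\approx z_a*\alpha*\alpha'.$$
The atoms $\alpha,\alpha'$ have first arguments $y,y'$. They represent the two successor configurations if $q$ is universal, and two copies of either successor if $q$ is existential. Accepting states have the rule $q_i(x,\mathbf b)\Leftarrow x\mapsto(x,x)$, and rejecting states have no rule. The initial atom, together with $z_0\not\approx z_1$, is satisfiable iff the machine accepts.

Finally, a relation $R$ is tame iff $\theta$ is bounded over its critical pairs. One direction is Lemma 6. If $\theta$ is unbounded, the proof of Theorem 4 gives undecidability for the least theory containing $R$, so $R$ is not tame by Item 1. Boundedness is expressed by a Presburger sentence, and is therefore decidable. ∎

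## 5 Discussion

The restrictions in the decidable case cannot simply be dropped. Without guardedness, entailment is undecidable by [6], even for the smallest theory considered here. Thus a predicate that compares cells with bounds inherited from distant ancestors, such as a search tree ordered by address, is covered in the antecedent but not in the consequent. Without establishment, unallocated variables and the relation $S$ simulate counters directly, and satisfiability is undecidable. By Proposition 7, general Presburger constraints cannot be allowed even on the free variables alone.

Tame arithmetic constrains layouts, but it defines no new shapes. If the codes are omitted from Step 2, the models of the resulting formulas are, by Lemma 11, exactly the images of the standard models of $\phi$ under permutations of the locations. This is the analogue, for order and successor, of the elimination of equality in [6].

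Our classification assumes Presburger definability, closure under complement, and the presence of both order and successor. The upper bounds hold for every subset of a tame theory, but the undecidability proof uses all of these assumptions. We leave open the classification of Presburger theories that lack order, successor or complements.
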